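\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}

\title{Exact Approximation Rates and Saturation for\\ Multivariate L\'evy Adaptive B-Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate L\'evy adaptive B-spline regression (MLABS) expands a function in products of B-splines, each product having its own knots. We determine the order of the best $J$-term $L^2$ approximation by such expansions. With splines of degree at most $k$, the worst-case error on the unit ball of $B^s_{a,q}([0,1]^d)$, $s>d(1/a-1/2)_+$, has order $J^{-s/d}$ for $s<d(k+1)$ and order $J^{-(k+1)}(\log J)^{(d-1)/2}$ for $s>d(k+1)$. At $s=d(k+1)$ our bounds match for small $q$ and otherwise differ by a power of $\log J$. We obtain these rates from a two-sided bound for ANOVA classes with heterogeneous components, whose constants do not depend on the number of predictors. It also covers the limiting Besov embedding. We further find the exact rate for each individual smooth function with low-order interactions, and show that a given relative accuracy is reached with a number of terms independent of the number of predictors.
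\end{abstract}

\section{Introduction}

Consider the regression model $Y_i=f(\bx_i)+\varepsilon_i$ with $p$ predictors. If $f$ is fitted by an adaptive basis expansion, the attainable bias depends on how well $J$ basis terms can approximate it. In the MLABS model of \citet{PLO}, each term is a product of at most $K_{\max}$ univariate B-splines with freely chosen knots.

Their main result, Theorem~2, concerns $f=\mu+\sum_u f_u$, where $f_u\in B^{s_u}_{a_u,q_u}$ depends on $d_u\le K_{\max}$ predictors. For an allowed degree $k$, it assumes $s_u<k+1$ and $\rho_u:=s_u-d_u(1/a_u-1/2)_+>0$. It then gives an expansion $g$ with at most $\sum_u(N+k+1)^{d_u}$ terms such that
\begin{equation}\label{eq:old}
\|f-g\|_2\le C\sum_u N^{-\rho_u}\|f_u\|_{B^{s_u}_{a_u,q_u}}.
\end{equation}
They deduce that $O(p^{K_{\max}}\varepsilon^{-K_{\max}/\rho_{\min}})$ terms suffice for relative error $\varepsilon$. Their construction uses fixed grids, and no lower bound is given. Three lines of work bear on what free knots can achieve.

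\paragraph{Adaptive spline approximation.}
If the spline order is large enough relative to $s$, adaptive selection of dyadic terms gives the rate $J^{-s/d}$ \citep{BS,DJP,Dung}. For the limiting indices, see \citet{HS}. Replacing $\rho_u$ by $s_u$ in \eqref{eq:old} is therefore classical in that range. The corresponding posterior rate for the univariate model is due to \citet{OPL}.

\paragraph{Sparse grids.}
Elongated tensor products can exploit smoothness beyond the spline order. Through embeddings into spaces of mixed smoothness, they give the power $J^{-\min\{s/d,\,k+1\}}$ up to logarithms \citep{BG,DTU}. Optimized grids remove the logarithms in certain Sobolev settings \citep{GK}, and \citet{HR} compare nonlinear approximation in tensor-product and isotropic wavelet bases. These results concern fixed multiscale systems and do not determine the rate for free knots. For example, the best $J$-term tensor-product Haar approximation of $x_1\cdots x_d$ has error of order $J^{-1}(\log J)^{3(d-1)/2}$. Free boxes do better by a factor $(\log J)^{d-1}$.

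\paragraph{Discrepancy and cubature.}
Approximating the single function $(x_1\cdots x_d)^{k+1}$ by products of truncated powers is a discrepancy problem. Its optimal order is $J^{-(k+1)}(\log J)^{(d-1)/2}$. The lower bound is due to \citet{Roth} and \citet{Byk}, and the upper bound rests on the lattices of \citet{Frolov}; see \citet{Tem19}. We use both methods.

\medskip
This paper makes three contributions. First, we replace \eqref{eq:old} by matching upper and lower bounds, with no upper limit on smoothness and with the case $\rho_u=0$ included. A logarithmic gap remains only at $s_u=d_u(k+1)$. The lower bounds allow arbitrary knots, coefficients and overlaps, and allow a term to serve several components. Second, we remove the factor $p^{K_{\max}}$ from the number of terms and find the exact joint dependence on $J$ and the number of components. Third, we find the exact rate of every smooth function with low-order interactions. The main step in the upper bounds is a degree reduction. We expand a component in piecewise polynomials of high degree, and replace each polynomial by an unbiased random sum of low-degree terms placed on a Frolov lattice.

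Section~\ref{sec:back} fixes notation, Section~\ref{sec:res} states the results, and Section~\ref{sec:disc} discusses their limits. Proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{The MLABS function class}

Let $S$ be a finite nonempty set of nonnegative integer degrees, and write
\[
k=\max S,\qquad r=k+1,\qquad K=K_{\max}.
\]
Let $B_c(\cdot;\boldsymbol\xi)$ be the B-spline of degree $c$ with knots $\xi_1<\dots<\xi_{c+2}$. The knots of each predictor range over an open interval containing $[0,1]$. The class $\F_J$, denoted $\F(J,K_{\max},S)$ by \citet{PLO}, consists of the functions
\[
g(\bx)=\beta_0+\sum_{j=1}^J\beta_j\prod_{i\in v_j}B_{c_{ji}}(x_i;\boldsymbol\xi_{ji}),\qquad \bx\in[0,1]^p,
\]
with real coefficients, $v_j\subseteq\{1,\dots,p\}$, $1\le|v_j|\le K$ and $c_{ji}\in S$. As in their paper, knot spacings and coefficient sizes are unrestricted. We study
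\[
\sigma_J(f)=\inf_{g\in\F_J}\|f-g\|_{L^2([0,1]^p)}.
\]

\subsection{Besov ANOVA representations}

Let $\U$ be a nonempty family of sets $u\subseteq\{1,\dots,p\}$ with $1\le d_u=|u|\le K$, and let
\begin{equation}\label{eq:anova}
f(\bx)=\mu+\sum_{u\in\U}f_u(\bx_u).
\end{equation}
A component is \emph{centered} if its integral in each one of its variables vanishes.

An \emph{index} is a vector $\theta=(d,s,a,q)$ with $s>0$ and $0<a,q\le\infty$. Let $\omega_m(\cdot,\cdot)_a$ be the $L^a$ modulus of smoothness of order $m=\lfloor s\rfloor+2$. We use the quasi-norm
\[
\|h\|_\theta=\|h\|_a+\bigl\|\bigl(2^{is}\omega_m(h,2^{-i})_a\bigr)_{i\ge0}\bigr\|_{\ell^q}
\]
on $B^s_{a,q}([0,1]^d)$. The usual integral definition, with any order $m>s$, is equivalent.

Put $\rho=s-d(1/a-1/2)_+$. We call $\theta$ \emph{admissible} if $\rho>0$, or if $\rho=0$ and $q<2$. Define
\[
\bar q=q,\quad \gamma=\frac sd\quad(\rho>0);\qquad\qquad
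\bar q=\max\{a,q\},\quad \gamma=\frac1{\bar q}-\frac12\quad(\rho=0).
\]
Thus $\gamma=s/d$ unless $\rho=0$ and $q>a$. For real $t\ge0$, set
\[
\psi_d(t)=\frac{\{\log(e^d+t)\}^{(d-1)/2}}{(1+t)^{r}},\qquad
\phi(t)=\begin{cases}(1+t)^{-\gamma},&\gamma<r,\\ \psi_d(t),&\gamma\ge r.\end{cases}
\]
Both functions are continuous and decreasing. They change by a bounded factor when $1+t$ does.

Finally, let $\kappa=(r+1/2-1/\bar q)_+$ if $\gamma=r$, and $\kappa=0$ otherwise. We call $\theta$ \emph{exceptional} if $\kappa>0$. This happens exactly when $s=dr$, $\rho>0$ and $q>2/(2r+1)$. A subscript $u$ indicates that a quantity refers to the index $\theta_u$ of $f_u$.

\section{Theoretical Results}\label{sec:res}

The indices $\theta_u$ are taken from a finite set $\Theta$ of admissible indices. Unless stated otherwise, positive constants $c,C$ and those implied by $\asymp$ depend only on $k$, $K$ and $\Theta$. They do not depend on $p$, $\U$, $J$ or the radii $R_u$ below.

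\subsection{Exact rates for low-order interactions}

An \emph{allocation} is a family of real numbers $t_u\ge0$ with $\sum_{u\in\U}t_u\le J$.

\begin{theorem}[Exact Besov ANOVA approximation]\label{thm:main}
Let $J\ge1$ and $R_u>0$ for $u\in\U$.
\begin{enumerate}
\item[(i)] If $f$ has the form \eqref{eq:anova} with $\|f_u\|_{\theta_u}\le R_u$, then for every allocation
\[
\sigma_J(f)\le C\sum_{u\in\U}R_u\,\phi_u(t_u)\log^{\kappa_u}(2+t_u).
\]
\item[(ii)] Let $\mathcal W$ be the class of all such $f$ with centered components, and put
\[
E_J=\min_{\text{allocations}}\Bigl\{\sum_{u\in\U}R_u^2\,\phi_u(t_u)^2\Bigr\}^{1/2},\qquad \kappa_*=\max_{u\in\U}\kappa_u.
\]
Then
\[
cE_J\le\sup_{f\in\mathcal W}\sigma_J(f)\le CE_J\log^{\kappa_*}(2+J).
\]
In particular, $\sup_{f\in\mathcal W}\sigma_J(f)\asymp E_J$ if no index is exceptional.
\end{enumerate}
\end{theorem}

\begin{remark}
With $t_u=(N+k+1)^{d_u}$, part (i) gives \eqref{eq:old} with $s_u$ in place of $\rho_u$, on the range $s_u<d_u(k+1)$ in place of $s_u<k+1$. For a single component with $\rho>0$, the two parts give, for $J\ge2$,
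\[
\sup_{\|f\|_\theta\le1}\sigma_J(f)\asymp
\begin{cases}
J^{-s/d},&s<d(k+1),\\
J^{-(k+1)}(\log J)^{(d-1)/2},&s>d(k+1).
\end{cases}
\]
The second order also holds for $s=d(k+1)$ and $q\le2/(2k+3)$. Thus the degree needed for the rate $J^{-s/d}$ is governed by $s/d$. Box indicators suffice for every $s<d$.
\end{remark}

\begin{corollary}[Dependence on the number of predictors]\label{cor:dim}
Let $f$ have the form \eqref{eq:anova}, and put $\mathcal B=\sum_u\|f_u\|_{\theta_u}$ and $\gamma_*=\min_u\gamma_u$.
\begin{enumerate}
\item[(i)] For $0<\varepsilon<1$, we have $\sigma_J(f)\le\varepsilon\mathcal B$ for some
\[
J\le C\begin{cases}
\varepsilon^{-1/\gamma_*},&\gamma_*<1/2,\\
\varepsilon^{-2}\log^2(2/\varepsilon),&\gamma_*=1/2,\\
\varepsilon^{-2},&\gamma_*>1/2.
\end{cases}
\]
\item[(ii)] Suppose that all $M=|\U|$ components share one nonexceptional index. Taking the supremum over all $f$ with centered components and $\mathcal B\le1$,
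\[
\sup_f\sigma_J(f)\asymp
\begin{cases}
J^{-\gamma},&\gamma\le1/2,\\
\min\{J,M\}^{-1/2}\phi(J/M),&\gamma>1/2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

Part (i) uses the normalization of \citet{PLO} and needs no centering. Part (ii), with $M\ge J$, shows that its powers of $\varepsilon$ are optimal among bounds independent of $p$. For $1/2<\gamma<r$, the number of terms needed in (ii) has exact order $\min\{\varepsilon^{-2},M^{1-1/(2\gamma)}\varepsilon^{-1/\gamma}\}$.

\subsection{Saturation}

The order $\psi_d$ also governs individual smooth functions. Write $D_u=\prod_{i\in u}\partial_i^{\,r}$.

\begin{theorem}[Exact rate for smooth functions]\label{thm:sat}
Let $f\in C^\infty([0,1]^p)$ have the form \eqref{eq:anova}. If $D_uf\equiv0$ for every nonempty $u\subseteq\{1,\dots,p\}$, then $\sigma_J(f)=0$ for all large $J$. Otherwise, let $d_*$ be the largest size of a set $u$ with $D_uf\not\equiv0$. Then, with constants that may depend on $f$,
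\[
\sigma_J(f)\asymp J^{-(k+1)}(\log J)^{(d_*-1)/2},\qquad J\ge2.
\]
\end{theorem}

For example, the test function $10\sin(\pi x_1x_2)+20(x_3-1/2)^2+10x_4+5x_5$ of \citet{Fri} has exact rate $J^{-(k+1)}\sqrt{\log J}$ for every $K\ge2$.

\section{Discussion}\label{sec:disc}

Free knots allow splines of degree $k$ to use smoothness up to $d(k+1)$ in a $d$-variate component with no logarithmic loss. Above this threshold the rate saturates at the order of the optimal $L^2$ discrepancy.

Some questions remain open. For exceptional indices, our bounds differ by the factor $(\log J)^{k+3/2-1/q}$, and we do not know the exact order. We have not shown that the logarithm in Corollary~\ref{cor:dim}(i) is needed for uncentered components. Like \eqref{eq:old}, our results describe the function class and make no claim about the posterior. Our approximants use nearly coincident knots, so an application to priors with a minimum knot spacing would require a quantitative form of Lemma~\ref{lem:box}.

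\appendix
\section{Proofs of the Theoretical Results}\label{sec:proofs}

Functions that agree almost everywhere are identified. A \emph{box} is a product of nondegenerate subintervals of $[0,1]$. For a box $I$, let $\iota_I$ be the coordinatewise increasing affine map from the unit cube onto $I$. Degrees of polynomials are counted in each variable separately.

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

A \emph{box term} is a function $P\mathbf 1_I$, where $I$ is a box and $P$ has degree at most $k$.

\begin{lemma}[Box terms as limits of B-splines]\label{lem:box}
A box term in $d\le K$ of the predictors belongs to the $L^2$ closure of $\F_{r^d}$.
\end{lemma}

\begin{proof}
Let $0\le\alpha<\beta\le1$ and $y=(x-\alpha)/(\beta-\alpha)$. For $0\le i\le k$, consider the B-spline whose knots are $\alpha$, repeated $k+1-i$ times, and $\beta$, repeated $i+1$ times. It equals the Bernstein polynomial $\binom ki y^i(1-y)^{k-i}$ on $(\alpha,\beta)$ and vanishes outside $[\alpha,\beta]$.

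Recall the divided-difference formula
\[
B_k(x;\boldsymbol\xi)=(\xi_{k+2}-\xi_1)\,[\xi_1,\dots,\xi_{k+2}](\cdot-x)_+^k.
\]
If $x\notin\{\alpha,\beta\}$, then $(\cdot-x)_+^k$ is smooth near $\alpha$ and $\beta$. Hence $B_k(x;\cdot)$ is continuous at the above knot vectors. Since $0\le B_k\le1$, each of these $r$ functions is an $L^2$ limit of B-splines with distinct admissible knots. Their $r^d$ tensor products span the box terms on a given box.
\end{proof}

The next lemma uses a randomly shifted Frolov lattice, a device from randomized cubature; see \citet{Ull}.

\begin{lemma}[Unbiased approximation of a polynomial]\label{lem:frolov}
Let $I\subseteq[0,1]^d$ be a box, $P$ a polynomial of degree less than $m$, and $t\ge1$. There is a random sum $G$ of at most $Ct$ box terms, all supported in $I$, such that
\[
\E G=P\mathbf 1_I,\qquad \E\|G-P\mathbf 1_I\|_2^2\le C\psi_d(t)^2\|P\|_{L^2(I)}^2.
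\]
Here $C$ depends only on $d$, $k$ and $m$.
\end{lemma}

\begin{proof}
Composing with $\iota_I$, we may take $I=[0,1]^d$. By equivalence of norms on polynomials, it suffices to treat a monomial $P(\bx)=\prod_ix_i^{n_i}$.

Fix $\chi\in C_c^\infty(-1,2)$ with $\chi=1$ on $[0,1]$, and put
\[
v_i(z)=\frac1{k!}\frac{d^r}{dz^r}\{\chi(z)z^{n_i}\},\qquad
H_\bx(\bz)=\prod_{i=1}^dv_i(z_i)(x_i-z_i)_+^k,
\]
where $(y)_+^0=\mathbf 1\{y\ge0\}$. Taylor's formula gives $P(\bx)=\int_{\mathbb R^d}H_\bx(\bz)\,d\bz$ on $[0,1]^d$. Each factor of $H_\bx$ is bounded and supported in $[-1,2]$. Its $r$th distributional derivative is a measure whose total variation is bounded uniformly in $x_i\in[0,1]$. Thus the Fourier transform satisfies
\begin{equation}\label{eq:fourier}
|\widehat H_\bx(\boldsymbol\omega)|\le C\prod_{i=1}^d(1+|\omega_i|)^{-r}.
\end{equation}

There is a full-rank lattice $\Lambda\subset\mathbb R^d$ with two properties \citep[Lemma~6.1]{Tem19}. Every nonzero $\boldsymbol\omega\in\Lambda$ has $\prod_i|\omega_i|\ge1$, and every axis-parallel rectangle of volume $v$ contains at most $v+1$ points of $\Lambda$. Let $\Gamma_t$ be the lattice dual to $\Lambda_t=t^{1/d}\Lambda$. It has a fundamental parallelepiped $\Delta_t=t^{-1/d}\Delta_1$. For $\mathbf U$ uniform on $\Delta_t$, define
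\[
G(\bx)=|\Delta_t|\sum_{\bz\in\mathbf U+\Gamma_t}H_\bx(\bz),\qquad \bx\in[0,1]^d.
\]
At most $Ct$ of these points lie in $[-1,2]^d$, and each contributes one box term or zero.

As a function of $\mathbf U$, the value $G(\bx)$ is bounded and $\Gamma_t$-periodic. Its Fourier coefficients are $\widehat H_\bx(\boldsymbol\omega)$, $\boldsymbol\omega\in\Lambda_t$. Hence $\E G(\bx)=P(\bx)$, and Parseval's identity gives
\[
\operatorname{Var}G(\bx)=\sum_{\boldsymbol\omega\in\Lambda_t\setminus\{0\}}|\widehat H_\bx(\boldsymbol\omega)|^2.
\]
For $\mathbf j\in\mathbb N_0^d$ with $\sum_ij_i=n$, consider the set where $2^{j_i}\le1+|\omega_i|<2^{j_i+1}$ for all $i$. It contains no nonzero point of $\Lambda_t$ unless $2^{n+d}>t$. In that case it contains at most $2^{n+2d}/t+1\le C2^n/t$ points. By \eqref{eq:fourier} and $r\ge1$,
\[
\operatorname{Var}G(\bx)\le\frac Ct\sum_{n\ge0:\,2^{n+d}>t}(n+1)^{d-1}2^{n(1-2r)}\le C\psi_d(t)^2.
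\]
Integrating over $\bx$ completes the proof.
\end{proof}

Fix an admissible index $\theta$, with $m=\lfloor s\rfloor+2$. Let $\mathcal P_n$ consist of the piecewise polynomials of degree less than $m$ on partitions of $[0,1]^d$ into at most $n$ boxes. The following lemma is a form of classical nonlinear approximation. Its proof uses the nested-cube estimate of \citet{Tem98} and the ring decomposition of \citet{CDPX}.

\begin{lemma}[Expansion in high-degree pieces]\label{lem:besov}
If $\|f\|_\theta\le1$, then $f=\sum_{i\ge0}h_i$ in $L^2$, where
\[
h_i\in\mathcal P_{C2^i},\qquad \bigl\|(2^{i\gamma}\|h_i\|_2)_{i\ge0}\bigr\|_{\ell^{\bar q}}\le C.
\]
In particular, $\|f\|_2\le C$.
\end{lemma}

\begin{proof}
We use the following result of \citet[Section~5]{DP}, valid for $0<a,q\le\infty$ and $0<s<m-1$. Every $f\in B^s_{a,q}([0,1]^d)$ is the sum in $L^a$ of a series $\sum_{l\ge0}T_l$. Here $T_l$ is a tensor-product spline of degree less than $m$ on the dyadic grid of mesh $2^{-l}$, and $b_l=2^{ls}\|T_l\|_a$ satisfies $\|b\|_{\ell^q}\le C\|f\|_\theta$. These conclusions persist when $a$ is replaced by $\min\{a,2\}$, and $\rho,\gamma,\bar q$ do not change. So assume $a\le2$.

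For a dyadic cube $Q$ of level $l$, put $T_Q=T_l\mathbf 1_Q$ and $c_Q=\|T_Q\|_2$. Equivalence of quasi-norms on polynomials gives
\begin{equation}\label{eq:level}
|T_Q|\le Cc_Q|Q|^{-1/2}\mathbf 1_Q,\qquad
\Bigl(\sum_{Q\text{ of level }l}c_Q^a\Bigr)^{1/a}\le C2^{-l\rho}b_l.
\end{equation}
List the nonzero $c_Q$ as $c_1^*\ge c_2^*\ge\cdots$, appending zeros if the list is finite. We claim that
\begin{equation}\label{eq:lorentz}
\bigl\|(2^{i(\gamma+1/2)}c_{2^i}^*)_{i\ge0}\bigr\|_{\ell^{\bar q}}\le C.
\end{equation}
If $\rho=0$, then \eqref{eq:level} gives $\sum_Qc_Q^{\bar q}\le C$. Since $(\gamma+1/2)\bar q=1$, monotonicity of $c^*$ yields \eqref{eq:lorentz}.

If $\rho>0$, put $\tilde b_n=(\sum_{l\ge n}2^{-(l-n)\rho a}b_l^a)^{1/a}$. The discrete Hardy inequality gives $\|\tilde b\|_{\ell^q}\le C$. Fewer than $2^{nd}$ cubes have level below $n$, so \eqref{eq:level} implies
\[
c^*_{2^{nd+1}}\le C2^{-nd/a}2^{-n\rho}\tilde b_n=C2^{-nd(\gamma+1/2)}\tilde b_n.
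\]
Together with $c_1^*\le C\tilde b_0$ and monotonicity, this proves \eqref{eq:lorentz}.

Let $\mathcal Q_i$ contain the cubes with rank in $[2^i,2^{i+1})$, and put $h_i=\sum_{Q\in\mathcal Q_i}T_Q$. Cubes containing a given point have distinct dyadic sizes. Therefore
\[
\sum_{Q\in\mathcal Q_i}|T_Q|\le Cc^*_{2^i}\Bigl(\sum_{Q\in\mathcal Q_i}|Q|^{-1}\mathbf 1_Q\Bigr)^{1/2}.
\]
The right side has $L^2$ norm at most $C2^{i/2}c^*_{2^i}$, which gives the stated bound on $\|h_i\|_2$. As $\gamma>0$, it also gives $\sum_Q|T_Q|\in L^2$. The series may thus be rearranged, and $\sum_ih_i=f$.

It remains to find the partition. Add to $\mathcal Q_i$ the unit cube and the smallest common dyadic ancestor of each pair of its cubes. The resulting family has at most $2^{i+1}$ members and is closed under taking such ancestors. Let $Q'$ be a dyadic child of a member. The members contained in $Q'$, if any, have a unique largest element $Q''$; put $Q''=\varnothing$ if there are none. The sets $Q'\setminus Q''$ partition the unit cube, and $h_i$ is a polynomial on each. Each set is a disjoint union of at most $2d$ boxes, so $h_i\in\mathcal P_{C2^i}$.
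\end{proof}

\begin{lemma}[Degree reduction]\label{lem:reduce}
If $\|f\|_\theta\le1$, then for every integer $n\ge0$ there is a sum $g$ of at most $n$ box terms with
\[
\|f-g\|_2\le C\phi(n)\log^\kappa(2+n).
\]
\end{lemma}

\begin{proof}
Take the $h_i$ of Lemma~\ref{lem:besov} and ignore those that vanish. Fix an integer $L\ge1$ and numbers $t_0,\dots,t_L\ge1$. Apply Lemma~\ref{lem:frolov} with $t=t_i$ on each box of the partition for $h_i$. The boxes are disjoint, so this gives a random $G_i$ with
\[
\E G_i=h_i,\qquad \E\|G_i-h_i\|_2^2\le C\psi_d(t_i)^2\|h_i\|_2^2.
\]
Choose the $G_i$ independently, so that cross terms have mean zero. Some realization $g$ of $\sum_{i\le L}G_i$ then satisfies
\begin{equation}\label{eq:master}
\|f-g\|_2^2\le C2^{-2L\gamma}+C\sum_{i\le L}\psi_d(t_i)^2\|h_i\|_2^2,
\end{equation}
and it has at most $C\sum_{i\le L}2^it_i$ box terms.

Suppose $\gamma<r$. Choose $\eta$ with $\gamma/r<\eta<1$ and put $t_i=2^{\eta(L-i)}$. Then $\sum_i2^it_i\le C2^L$, and the sum in \eqref{eq:master} is at most
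\[
C2^{-2L\gamma}\sum_{j\ge0}2^{-2j(r\eta-\gamma)}(j+1)^{d-1}\le C2^{-2L\gamma}.
\]

Suppose $\gamma\ge r$. Put
\[
\tau=\frac2{2r+1},\qquad e_i=2^{ir}\|h_i\|_2,\qquad Z=\Bigl(\sum_{i\le L}e_i^\tau\Bigr)^{1/\tau}.
\]
Then $Z\le CL^\kappa$. This follows from geometric decay of $e_i$ if $\gamma>r$, and from H\"older's inequality if $\gamma=r$. Choose $t_i=\max\{1,2^{L-i}(e_i/Z)^\tau\}$. We have $t_i\le2^L$ and $\sum_i2^it_i\le3\cdot2^L$. Since $2-2r\tau=\tau$, the sum in \eqref{eq:master} is at most
\[
C2^{-2rL}L^{d-1}Z^{2r\tau}\sum_{i\le L}e_i^{2-2r\tau}=C2^{-2rL}L^{d-1}Z^2.
\]

In both cases, at most $C_02^L$ box terms give error at most $C\phi(2^L)L^\kappa$. Take the largest $L\ge1$ with $C_02^L\le n$. If there is none, take $g=0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Given an allocation, put $n_u=\lfloor t_u/(2r)^K\rfloor$, so that $1+n_u\asymp1+t_u$. Lemma~\ref{lem:reduce} gives a sum $g_u$ of at most $n_u$ box terms with
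\[
\|f_u-g_u\|_2\le CR_u\phi_u(t_u)\log^{\kappa_u}(2+t_u).
\]
By Lemma~\ref{lem:box}, $\mu+\sum_ug_u$ lies in the closure of $\F_J$. The triangle inequality proves (i).

For (ii), let $M_i$ denote integration in $x_i$. The operator $\prod_{i\in u}(\mathrm{Id}-M_i)$ is an orthogonal projection and fixes the centered function $f_u$. It maps a box term to a sum of at most $2^K$ box terms in $\bx_u$. Applying it to $g_u$ does not increase the error, and the total number of B-spline products is at most $\sum_u(2r)^Kn_u\le J$. The errors are now centered and hence mutually orthogonal. Summing their squares and minimizing over allocations gives the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

We apply the orthogonal function method of \citet{Roth} with a wavelet of the type constructed by \citet{Alp}. Let $\Pi_l$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree at most $k$ on the dyadic grid of mesh $2^{-l}$. Scaling gives
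\[
\|x^r-\Pi_1x^r\|_2=2^{-r}\|x^r-\Pi_0x^r\|_2,
\]
so $(\Pi_1-\Pi_0)x^r\ne0$. Let $w$ be this function, normalized in $L^2$. It is orthogonal to polynomials of degree at most $k$, and $\langle w,x^r\rangle>0$.

A \emph{dyadic box} is a product of dyadic intervals of possibly different lengths. For such a box $I$, put $w_I=|I|^{-1/2}w^{\otimes d}\circ\iota_I^{-1}$ on $I$ and $w_I=0$ elsewhere. These functions are orthonormal. Indeed, for $d=1$, $w_I$ is a polynomial of degree at most $k$ on every smaller dyadic interval, and the general case follows by taking products. For a finite set $V\subset\mathbb R^d$, define
\[
\N(F,V)^2=\sum_{I:\ \operatorname{int}I\cap V=\varnothing}\langle F,w_I\rangle^2,
\]
where the sum runs over dyadic boxes.

\begin{lemma}[Coefficients on empty boxes]\label{lem:roth}
If $F\in C^\infty([0,1]^d)$ and $DF:=\partial_1^r\cdots\partial_d^rF\not\equiv0$, then there is $c_F>0$ with $\N(F,V)\ge c_F\psi_d(|V|)$ for every finite $V$.
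\end{lemma}

\begin{proof}
Let $W(x)=\int_0^xw(z)(x-z)^k\,dz/k!$. Then $W^{(r)}=w$, and $W,\dots,W^{(k)}$ vanish at $0$ and $1$. Integration by parts gives $\int_0^1W=(-1)^r\langle w,x^r\rangle/r!\ne0$ and
\[
\langle F,w_I\rangle=(-1)^{rd}|I|^{r+1/2}\int_{[0,1]^d}(DF)(\iota_I\mathbf y)\prod_iW(y_i)\,d\mathbf y.
\]
By continuity of $DF$, there is a dyadic cube $Q$ such that $|\langle F,w_I\rangle|\ge c_F'|I|^{r+1/2}$ for all dyadic boxes $I\subseteq Q$, with $c_F'>0$.

Choose $n$ with $2(|V|+1)\le2^n<4(|V|+1)$. Each $\mathbf j\in\mathbb N_0^d$ with $\sum_ij_i=n$ defines a partition of $Q$ into $2^n$ dyadic boxes, by cutting side $i$ into $2^{j_i}$ equal parts. At least half of these boxes have no point of $V$ in their interior. Different $\mathbf j$ give different boxes, so
\[
\N(F,V)^2\ge(c_F')^2\binom{n+d-1}{d-1}2^{n-1}(2^{-n}|Q|)^{2r+1}\ge c_F^2\psi_d(|V|)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Extremal components]\label{lem:hard}
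For every admissible $\theta$ and $t\ge0$, there is a centered function $h$ with $\|h\|_\theta\le1$ such that $\N(h,V)\ge c\phi(t)$ whenever $|V|\le t$.
\end{lemma}

\begin{proof}
Fix a nonzero $b\in C_c^\infty(0,1)$ with integral zero, and let $F=b^{\otimes d}$. This function is centered and satisfies the hypothesis of Lemma~\ref{lem:roth}. If $\gamma\ge r$, take $h=F/\|F\|_\theta$.

Suppose $\gamma<r$. For a dyadic cube $Q$, put $F_Q=|Q|^{-1/2}F\circ\iota_Q^{-1}$, extended by zero. Let $H$ be the sum of the $F_Q$ over $n\ge\max\{1,2t\}$ disjoint dyadic cubes. At least $n/2$ of the cubes have no point of $V$ in their interior. The dyadic boxes inside each such cube contribute $\N(F,\varnothing)^2>0$ to $\N(H,V)^2$. Thus $\N(H,V)\ge c\sqrt n$. Since $H$ is centered, it suffices to choose the cubes so that
\[
n\asymp1+t,\qquad \|H\|_\theta\le Cn^{\gamma+1/2}.
\]

If $\gamma=s/d$, take all $n=2^{ld}$ cubes of the smallest level $l\ge0$ with $n\ge2t$. Bounding $H$ and its derivatives of order $m$ gives
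\[
\|H\|_a\le C\sqrt n,\qquad \omega_m(H,2^{-i})_a\le C\sqrt n\min\{1,2^{(l-i)m}\}.
\]
Hence $\|H\|_\theta\le C\sqrt n\,2^{ls}=Cn^{\gamma+1/2}$.

Otherwise $\rho=0$ and $\gamma+1/2=1/q$. Take $n=\lfloor2t\rfloor+1$ and $Q_l=[2^{-l},2^{1-l})^d$ for $1\le l\le n$. As $s=d/a-d/2$, scaling gives $\|F_{Q_l}\|_a\le C2^{-ls}$ and
\[
2^{is}\omega_m(F_{Q_l},2^{-i})_a\le C2^{(i-l)s}\min\{1,2^{(l-i)m}\}\le C2^{-\delta|i-l|},
\]
where $\delta=\min\{s,m-s\}$. Subadditivity of $\|\cdot\|_a^{\min\{a,1\}}$ yields $\|H\|_a\le C$ and $2^{is}\omega_m(H,2^{-i})_a\le C2^{-\delta(i-n)_+}$. Therefore $\|H\|_\theta\le Cn^{1/q}$.
\end{proof}

\begin{lemma}[Coefficients of an MLABS expansion]\label{lem:knots}
Let $g\in\F_J$. For nonempty $u$, let $J_u$ count the terms of $g$ with $v_j\supseteq u$. Then $\sum_uJ_u\le2^KJ$. Moreover, there is a set $V_u\subset\mathbb R^{|u|}$ with $|V_u|\le(k+2)^KJ_u$ such that
\[
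\int g(\bx)w_I(\bx_u)\,d\bx_u=0
\]
for every dyadic box $I$ with $\operatorname{int}I\cap V_u=\varnothing$ and all values of the other variables.
\end{lemma}

\begin{proof}
Each $v_j$ has at most $2^K$ subsets, which gives the first claim. For each term with $v_j\supseteq u$, form the Cartesian product of its knot sets in the coordinates of $u$. Let $V_u$ be the union of these products.

Suppose that the interior of $I=\prod_{i\in u}I_i$ misses $V_u$. For each term of $g$, including the intercept, there is then an $i\in u$ such that the term either does not involve $x_i$ or has no knot for $x_i$ in the interior of $I_i$. In that variable it is a polynomial of degree at most $k$ on $I_i$. Its integral against $w_{I_i}$ is therefore zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $w$ has mean zero, the functions $w_I(\bx_u)$, for all $u$ and $I$, are orthonormal in $L^2([0,1]^p)$. For $f\in\mathcal W$, centering gives $\langle f,w_I(\bx_u)\rangle=\langle f_u,w_I\rangle$. By Lemma~\ref{lem:knots} and Bessel's inequality, every $g\in\F_J$ satisfies
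\begin{equation}\label{eq:bessel}
\|f-g\|_2^2\ge\sum_{u\in\U}\N(f_u,V_u)^2.
\end{equation}

We now choose one $f$ that is hard for all $g$. Each function $t\mapsto R_u^2\phi_u(t)^2/t$ decreases continuously and strictly from $\infty$ to $0$. Hence there are $\lambda>0$ and $t_u>0$ with
\[
R_u^2\phi_u(t_u)^2=\lambda t_u,\qquad \sum_ut_u=J.
\]
In particular, $E_J^2\le\lambda J$. Let $h_u$ be given by Lemma~\ref{lem:hard} with $t=2^{K+1}(k+2)^Kt_u$, and put $f=\sum_uR_uh_u\in\mathcal W$.

Fix $g\in\F_J$ and let $\U'=\{u\in\U:J_u\le2^{K+1}t_u\}$. Since $\sum_uJ_u\le2^KJ$, the $t_u$ with $u\notin\U'$ sum to at most $J/2$. Thus \eqref{eq:bessel} gives
\[
\|f-g\|_2^2\ge c\sum_{u\in\U'}R_u^2\phi_u(t_u)^2=c\lambda\sum_{u\in\U'}t_u\ge\frac{c\lambda J}2\ge\frac c2E_J^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}

\begin{proof}
(i) We combine Maurey's sampling argument \citep{Pis} with the multilevel allocation of \citet{Giles}. Discard zero components and assume $\mathcal B>0$. Put $R_u=\|f_u\|_{\theta_u}$ and $\alpha=\min\{\gamma_*,3/4\}$.

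Since $\alpha<r$, Theorem~\ref{thm:main}(i) gives $g_{u,i}\in\F_{2^i}$ with $\|f_u/R_u-g_{u,i}\|_2\le C2^{-i\alpha}$ for $i\ge0$. Put $g_{u,-1}=0$ and $e_{u,i}=g_{u,i}-g_{u,i-1}$. Then $e_{u,i}\in\F_{2^{i+1}}$ and $\|e_{u,i}\|_2\le C2^{-i\alpha}$.

Let $L$ be the smallest integer with $2^{-L\alpha}\le\varepsilon$, and set
\[
Z=\sum_{i=0}^L2^{i(1/2-\alpha)},\qquad n_i=\lceil\varepsilon^{-2}Z\,2^{-i(\alpha+1/2)}\rceil.
\]
Draw independent indices $U_{ij}$ with $\Pr(U_{ij}=u)=R_u/\mathcal B$, and define
\[
g=\mu+\mathcal B\sum_{i=0}^L\frac1{n_i}\sum_{j=1}^{n_i}e_{U_{ij},i}.
\]
Its mean is $\mu+\sum_uR_ug_{u,L}$. Adding squared bias and variance,
\[
\E\|f-g\|_2^2\le C\mathcal B^2\Bigl(2^{-2L\alpha}+\sum_{i=0}^L\frac{2^{-2i\alpha}}{n_i}\Bigr)\le C\mathcal B^2\varepsilon^2.
\]
The number of terms is at most $\sum_i2^{i+1}n_i\le C(\varepsilon^{-2}Z^2+\varepsilon^{-1/\alpha})$. For $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$, the order of $Z^2$ is $\varepsilon^{2-1/\alpha}$, $\log^2(2/\varepsilon)$ and $1$, respectively. Choosing a realization and rescaling $\varepsilon$ proves (i).

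(ii) For the upper bound, use Theorem~\ref{thm:main}(ii) with $R_u=\|f_u\|_\theta+1/M$ and $t_u=JR_u/2$. Since $\sum_uR_u\le2$,
\[
E_J^2\le\frac2J\sum_uR_u\,t_u\phi(t_u)^2\le\frac4J\max_{J/(2M)\le t\le J}t\phi(t)^2.
\]
If $\gamma\le1/2$, the maximum is at most $J^{1-2\gamma}$. If $\gamma>1/2$, then $t\phi(t)^2$ is bounded and eventually decreasing. The maximum is then at most $C$ for $J\le M$, and at most $C(J/M)\phi(J/M)^2$ for $J>M$.

For the lower bound, apply Theorem~\ref{thm:main}(ii) to $n\le M$ components with radii $1/n$. In any allocation, at least half of them have $t_u\le2J/n$. Hence $E_J^2\ge\phi(2J/n)^2/(2n)$. Take $n=1$ if $\gamma\le1/2$, and $n=\min\{J,M\}$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sat}}

\begin{proof}
By \eqref{eq:anova}, every derivative of $f$ involving more than $K$ distinct variables vanishes. Apply Taylor's formula of degree $k$ at $0$, with integral remainder, in each variable in turn. This gives
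\[
f(\bx)=\sum_{u\subseteq\{1,\dots,p\}}\ \sum_{\boldsymbol\alpha\in\{0,\dots,k\}^{u^c}}\bx_{u^c}^{\boldsymbol\alpha}\,F_{u,\boldsymbol\alpha}(\bx_u),
\]
where
\[
F_{u,\boldsymbol\alpha}(\bx_u)=\frac1{\boldsymbol\alpha!}\int_{\prod_{i\in u}[0,x_i]}(D_u\partial^{\boldsymbol\alpha}f)(\bz_u,\mathbf 0)\prod_{i\in u}\frac{(x_i-z_i)^k}{k!}\,d\bz_u.
\]
Each $F_{u,\boldsymbol\alpha}$ is smooth. It vanishes if $D_uf\equiv0$ or $|u|+|\operatorname{supp}\boldsymbol\alpha|>K$. The summands with $u=\varnothing$ are constants or box terms in at most $K$ variables. With Lemma~\ref{lem:box}, this proves the first assertion.

In the remaining case, every other nonzero summand has $1\le|u|\le d_*$. Apply Lemma~\ref{lem:reduce} to $F_{u,\boldsymbol\alpha}$ with $s=|u|r+1$ and $a=q=\infty$. It gives $n$ box terms with error at most $C_f\psi_{|u|}(n)\le C_f\psi_{d_*}(n)$. Multiplication by $\bx_{u^c}^{\boldsymbol\alpha}$ does not increase the error and produces box terms in at most $K$ variables. There are finitely many summands, so Lemma~\ref{lem:box} gives $\sigma_J(f)\le C_f\psi_{d_*}(J)$.

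For the lower bound, choose $u$ with $|u|=d_*$ and $D_uf\not\equiv0$. By continuity, there is an $L^2$-normalized indicator $\zeta$ of a small cube in the other variables such that
\[
F(\bx_u)=\int f(\bx)\zeta(\bx_{u^c})\,d\bx_{u^c}
\]
satisfies $D_uF\not\equiv0$. If $u^c$ is empty, take $\zeta=1$ and $F=f$. The functions $w_I(\bx_u)\zeta(\bx_{u^c})$ are orthonormal. For every $g\in\F_J$, Bessel's inequality and Lemmas~\ref{lem:knots} and~\ref{lem:roth} give
\[
\|f-g\|_2\ge\N(F,V_u)\ge c_F\,\psi_{d_*}\bigl((k+2)^KJ\bigr)\ge c_f\,\psi_{d_*}(J).\qedhere
\]
\end{proof}

\end{document}
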